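# The Degrees-of-Freedom Inflation of Entropic Variance as a Sharp Bound for All Error Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The entropic variance (EV) of a predictive model is the exponential of twice its cross-entropy. Li (2026) argued, through an asymptotic expansion, that fitting $p$ parameters to $n$ observations inflates the out-of-sample EV by about $1/(1-p/n)$. We prove that, for regression on Gaussian covariates, this formula is an extremal law. For every error density, every $n\ge p$ and every fitting procedure, the worst-case inflation is at least $\exp\{\psi(\frac{n+1}{2})-\psi(\frac{n+1-p}{2})\}$, where $\psi$ is the digamma function. For $n>p$, this constant is within a factor $\exp\{1/(6(n-p)^2)\}$ of $1/(1-p/n)$. The bound needs no smoothness or moment condition. Among error laws with finite variance and entropy, only the Gaussian attains it. The proof rests on a new interlacing theorem for the entropies of random projections, valid for random vectors with arbitrarily dependent coordinates. The same theorem gives the sharp cost of adding Gaussian covariates to any fixed design under dependent errors. It also gives a finite-sample bound for general single-index families, including logistic and Poisson regression.

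**List of Abbreviations: EV** (Entropic Variance); **KL** (Kullback–Leibler); **LOO** (Leave One Out); **MMSE** (Minimum Mean Squared Error); **OLS** (Ordinary Least Squares).

# 1 Introduction

Since Akaike (1973), the predictive cost of fitting a model has usually been assessed by counting its parameters. Li (2026) sharpened this practice by working with the **Entropic Variance** $\nu^*=\exp(2h^*)$, where $h^*$ is the population cross-entropy. His predictive coefficient of determination uses the approximation

$$v^{\text{test}}\approx\frac{\nu^*}{1-p/n}, \tag{1}$$

where $v^{\text{test}}$ is the EV of the fitted model on new data (Li, 2026, Theorem S8). The first-order term of Eq. (1) is Akaike's correction, and the higher-order terms are carried over from the Gaussian linear model. This leaves open whether the residual degrees of freedom $n-p$ have any exact meaning outside that model.

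Explicit finite-sample risk formulas mostly concern Gaussian errors. Liang and Barron (2004) identified the minimax predictive density in regression, but for other errors its risk is a difference of high-dimensional entropies. Mourtada (2022) found the minimax squared-error risk for arbitrary random designs under Gaussian or least favorable errors. For a prescribed non-Gaussian error law, the sharp results are asymptotic. They treat either fixed $p$ (Clarke & Barron, 1990) or $p$ proportional to $n$ (Barbier et al., 2019; Bean et al., 2013; Donoho & Montanari, 2016). In the latter regime, $1/(1-p/n)$ appears in lower bounds on the variance of convex M-estimators.

A second line of work concerns the EV itself, which is Shannon's entropy power up to a constant. The inequality of Zamir and Feder (1993) shows that Gaussian errors minimize the predictive risk accumulated over all sample sizes up to $n$. A bound at a single sample size requires a monotonicity theorem. The model for such results is the monotonicity of entropy in the central limit theorem (Artstein et al., 2004; Madiman & Barron, 2007; Tulino & Verdú, 2006), together with its analogue for Pitman estimators (Kagan et al., 2014). Those arguments exploit independent summands, a structure that is lost once other covariates have been projected out.

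This paper shows that Eq. (1) is, up to a small explicit correction, the best performance that any error distribution permits. For Gaussian covariates, any error density and any fitting procedure,

$$\sup_{\beta}\frac{v^{\text{test}}}{\nu^*}\ \ge\ A_{n,p}\equiv\exp\left\{\psi\Big(\frac{n+1}{2}\Big)-\psi\Big(\frac{n+1-p}{2}\Big)\right\},\qquad 1\le p\le n. \tag{2}$$

Gaussian errors attain the bound. For $p<n$, the constant satisfies

$$\frac{e^{-1/(6(n-p)^2)}}{1-p/n}<A_{n,p}<\frac{1}{1-p/n}. \tag{3}$$

Our proof borrows the MMSE representation of entropy used by Tulino and Verdú (2006) and the averaging of LOO estimators used by Kagan et al. (2014). The new step is to apply a variance drop inequality to a **covariate column, with the errors held fixed**. That column remains Gaussian after the other columns are projected out. The argument therefore runs in the residual space, and the dimension of that space produces the factor $n-p$.

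Sec. 2 defines the predictive EV and presents the interlacing theorem. Sec. 3 gives its consequences for prediction, and Sec. 4 discusses what remains open. Formal statements and complete proofs are in the *Supplementary Materials*.

# 2 Predictive EV and the EV Spectrum

## 2.1 Definitions of Predictive EV and Minimax Inflation

Consider the regression model

$$g(Y_i)=x_i^\top\beta+\varepsilon_i,\qquad i=1,\dots,n+1. \tag{4}$$

Here $g$ is strictly monotone, and the $x_i$ are independent $\mathcal N(0,\Sigma)$ vectors in $\mathbb R^p$ with $\Sigma$ nonsingular. The errors are independent of the covariates and of each other, with common density $f$. A **procedure** maps the first $n$ observations and $x_{n+1}$ to a predictive density $\hat f$ for $Y_{n+1}$. If $f^*$ is the true conditional density, the ratio of predictive to population EV is

$$\frac{v^{\text{test}}}{\nu^*}=\exp\{2\,\mathbb E\,\mathrm{KL}(f^*\,\|\,\hat f)\}. \tag{5}$$

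When the entropies are not finite, we take the right side as the definition.

The **minimax inflation** $\Lambda_{n,p}$ is the infimum over procedures of the supremum of Eq. (5) over $\beta$. The procedure may know $f$, $g$ and $\Sigma$. Lower bounds thus also cover procedures that estimate an intercept, a scale, or the whole error law.

The KL divergence is unchanged by $g$, so we take $g$ to be the identity. Eq. (4) includes gamma regression with log link and, for uncensored responses, the proportional hazards and proportional odds models.

## 2.2 The EV Spectrum

We say that a random vector has **finite variance and entropy** if it has a density, finite second moments and finite differential entropy $h$. Let $Z$ be such a vector in a Euclidean space $E$ of dimension $m$. Let $b=(b_1,\dots,b_m)$ be an independent, uniformly random orthonormal basis of $E$. Define

$$\mu_k(Z)=h(b_k\cdot Z\mid b_{k+1}\cdot Z,\dots,b_m\cdot Z,\ b),\qquad \lambda_k(Z)=e^{2\mu_k(Z)}. \tag{6}$$

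We call $\lambda_1,\dots,\lambda_m$ the **EV spectrum** of $Z$. It is nondecreasing because conditioning reduces entropy, and its product is $e^{2h(Z)}$ by the chain rule. Similar increments appear in the study of random linear measurements (Reeves & Pfister, 2019). We write $\mu_k(Z\mid S)$ when a further variable $S$ is conditioned on.

## 2.3 The Interlacing Property

For $Z$ in $\mathbb R^m$, let $Z_{-i}$ omit the $i$-th coordinate. Theorem S1 proves, with no independence assumption, that for $1\le k<m$

$$\mu_k(Z)\le\frac1m\sum_{i=1}^m\mu_k(Z_{-i}),\qquad \frac1m\sum_{i=1}^m\mu_k(Z_{-i}\mid Z_i)\le\mu_{k+1}(Z). \tag{7}$$

Write $\mu_{n,k}$ and $\lambda_{n,k}$ for these quantities when $Z$ consists of $n$ independent errors with density $f$. Then Eq. (7) becomes

$$\lambda_{n+1,1}\le\lambda_{n,1}\le\lambda_{n+1,2}\le\dots\le\lambda_{n,n}\le\lambda_{n+1,n+1}. \tag{8}$$

This is the pattern of Cauchy's interlacing theorem for eigenvalues. The last inequality also follows from the weighted monotonicity theorem of Artstein et al. (2004). The first inequality in Eq. (7) governs prediction, and the second governs training residuals.

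# 3 Inflation of Predictive EV

## 3.1 The Sharp Finite-Sample Bound

Suppose that $f$ has finite entropy and finite variance $\sigma^2$. Theorem S3 expresses the minimax inflation through the EV spectrum:

$$\Lambda_{n,p}=A_{n,p}\prod_{k=1}^p\frac{\lambda_{n,k}}{\lambda_{n+1,k}}. \tag{9}$$

Every factor in the product is at least one by Eq. (8). Together with an elementary upper bound, this gives

$$A_{n,p}\le\Lambda_{n,p}\le A_{n,p}\cdot\frac{2\pi e\sigma^2}{\nu^*}. \tag{10}$$

**The lower bound is attained if and only if the errors are Gaussian.** It extends by truncation to all densities, which proves Eq. (2). For log-concave $f$ one has $\nu^*\ge e^2\sigma^2$ (Melbourne et al., 2023). In that class, $A_{n,p}$ therefore gives the minimax inflation within a factor $2\pi/e$, for all $n$ and $p$.

Call a procedure equivariant if adding $x_i^\top\gamma$ to the training responses shifts its prediction by $x_{n+1}^\top\gamma$. Unpenalized maximum likelihood and M-estimation are of this kind. Their risk does not depend on $\beta$, so Eq. (2) applies to them at every $\beta$.

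Let $\nu_0$ be the EV of a fixed baseline prediction. Following Li (2026), put $\rho^2_{\mathrm V}=1-\nu^*/\nu_0$ and $\rho^2_{\mathrm{VP}}=1-v^{\text{test}}/\nu_0$. Every equivariant procedure then satisfies

$$\rho^2_{\mathrm{VP}}\le 1-A_{n,p}(1-\rho^2_{\mathrm V}). \tag{11}$$

Since $A_{n,p}>(n+1)/(n+1-p)$, a positive predictive effect size requires $\rho^2_{\mathrm V}>p/(n+1)$, whatever the error law.

## 3.2 Nested Models with Dependent Errors

Let $\mathcal M_0$ be a linear model for $N$ observations with any fixed design of rank $p_0$. Let $\mathcal M_1$ add $p_1-p_0$ irrelevant Gaussian covariates. The errors may be heteroscedastic and dependent.

Let $v_j^{\mathrm{LOO}}$ be the geometric mean of the minimax LOO predictive EVs under $\mathcal M_j$. Each observation is weighted by one minus its leverage in $\mathcal M_0$, so the weights are equal when $\mathcal M_0$ contains only an intercept. Theorem S2 shows that

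$$\frac{v_1^{\mathrm{LOO}}}{v_0^{\mathrm{LOO}}}\ge\exp\left\{\psi\Big(\frac{N-p_0}{2}\Big)-\psi\Big(\frac{N-p_1}{2}\Big)\right\}>\frac{N-p_0}{N-p_1}. \tag{12}$$

The last ratio is the penalty of the adjusted $R^2$.

## 3.3 General Response Families

Now let $Y$ have any conditional density $f(y\mid\theta)$, where $\theta=x^\top\beta$. The response may be discrete. Eq. (2) cannot hold unchanged here, because predicting a binary response by a fair coin gives $v^{\text{test}}/\nu^*\le4$. It does hold with a reduced parameter count.

Fix the variance of $\theta$, and let $\eta^2=\operatorname{Var}(\mathbb E[\theta\mid Y])/\operatorname{Var}(\theta)$. When the covariance of the Gaussian covariates is unknown, Theorem S4 gives, for every procedure,

$$\sup_{\beta,\Sigma}\frac{v^{\text{test}}}{\nu^*}\ \ge\ \frac{1}{1-\eta^2(p-1)/(n+1)}. \tag{13}$$

## 3.4 The Training Residuals

With Gaussian errors, the OLS residual vector explains on average a fraction $1-p/n$ of the variance of each error. On the EV scale, this fraction is a lower bound for every $f$ with finite variance and entropy. If $R$ is the residual vector from $n>p$ observations, Theorem S5 gives

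$$1-\frac{\exp\{2h(\varepsilon_1\mid R,X)\}}{\nu^*}\ \ge\ 1-e^{\psi(p/2)-\psi(n/2)}\ >\ 1-\frac pn. \tag{14}$$

## 3.5 The Proportional Regime

The gap in Eq. (10) persists in large samples. Theorem S6 derives the limit of $\Lambda_{n,p}$ as $n/p\to\alpha\in(1,\infty)$ from the mutual information formula of Barbier et al. (2019). For every non-Gaussian $f$ with finite entropy and a finite third moment,

$$\liminf\Lambda_{n,p}>\frac{1}{1-1/\alpha}. \tag{15}$$

For all such errors, Eq. (1) is too optimistic, even for the best equivariant procedure.

# 4 Conclusion and Future Work

For regression on Gaussian covariates, the Gaussian degrees-of-freedom factor is the smallest minimax inflation of predictive EV that any error law allows. This holds at every sample size and dimension, and it follows from an interlacing property of entropy.

Three questions remain open. First, our proof needs the added covariates to be Gaussian. We conjecture that, for independent errors and any fixed $N\times p$ design, the ratios of each error's EV to its minimax LOO predictive EV sum to at most $N-p$. Second, we do not claim that Eq. (13) is sharp. Third, our results concern the predictive half of Li's adjustment. Eq. (14) does not determine the bias of the maximized training likelihood.

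# References

Akaike, H. (1973). Information theory and an extension of the maximum likelihood principle. *Second International Symposium on Information Theory*, 267–281.

Artstein, S., Ball, K. M., Barthe, F., & Naor, A. (2004). Solution of Shannon's problem on the monotonicity of entropy. *Journal of the American Mathematical Society*, *17*(4), 975–982.

Barbier, J., Krzakala, F., Macris, N., Miolane, L., & Zdeborová, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS*, *116*(12), 5451–5460.

Bean, D., Bickel, P. J., El Karoui, N., & Yu, B. (2013). Optimal M-estimation in high-dimensional regression. *PNAS*, *110*(36), 14563–14568.

Blachman, N. M. (1965). The convolution inequality for entropy powers. *IEEE Transactions on Information Theory*, *11*(2), 267–271.

Carlen, E. A., Lieb, E. H., & Loss, M. (2004). A sharp analog of Young's inequality on $S^N$ and related entropy inequalities. *Journal of Geometric Analysis*, *14*(3), 487–520.

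Clarke, B. S., & Barron, A. R. (1990). Information-theoretic asymptotics of Bayes methods. *IEEE Transactions on Information Theory*, *36*(3), 453–471.

Donoho, D., & Montanari, A. (2016). High dimensional robust M-estimation: Asymptotic variance via approximate message passing. *Probability Theory and Related Fields*, *166*, 935–969.

Kagan, A. M., Yu, T., Barron, A., & Madiman, M. (2014). Contribution to the theory of Pitman estimators. *Journal of Mathematical Sciences*, *199*(2), 202–214.

Li, L. (2026). An entropy-based coefficient of determination with adjustment of optimization bias. arXiv:2608.06624.

Liang, F., & Barron, A. (2004). Exact minimax strategies for predictive density estimation, data compression, and model selection. *IEEE Transactions on Information Theory*, *50*(11), 2708–2726.

Madiman, M., & Barron, A. (2007). Generalized entropy power inequalities and monotonicity properties of information. *IEEE Transactions on Information Theory*, *53*(7), 2317–2329.

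Melbourne, J., Nayar, P., & Roberto, C. (2023). Minimum entropy of a log-concave variable for fixed variance. arXiv:2309.01840.

Mourtada, J. (2022). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Annals of Statistics*, *50*(4), 2157–2178.

Reeves, G., & Pfister, H. D. (2019). The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. *IEEE Transactions on Information Theory*, *65*(4), 2252–2283.

Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*, *2*(2), 101–112.

Tulino, A. M., & Verdú, S. (2006). Monotonic decrease of the non-Gaussianness of the sum of independent random variables: A simple proof. *IEEE Transactions on Information Theory*, *52*(9), 4295–4297.

Verdú, S., & Guo, D. (2006). A simple proof of the entropy-power inequality. *IEEE Transactions on Information Theory*, *52*(5), 2165–2166.

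Zamir, R., & Feder, M. (1993). A generalization of the entropy power inequality with applications. *IEEE Transactions on Information Theory*, *39*(5), 1723–1728.

# Supplementary Materials

# A Notations and Auxiliary Results

We write $P_V$ for the orthogonal projection onto $V$. The entropy of $P_VZ$ is computed in $V$, and is zero if $V=\{0\}$. Nonzero vectors $a_i\in E$ form a **tight frame** if $\sum_i a_ia_i^\top=I_E$. Taking traces gives $\sum_i|a_i|^2=\dim E$.

Suppose that $Z$ has finite variance and entropy in dimension $m$. Let $v$ be the largest eigenvalue of its covariance, and put $C=\frac12\log(2\pi ev)$. By the chain rule, the entropy of one orthonormal coordinate of $Z$, given any set of the others, lies in $[h(Z)-(m-1)C,\ C]$. All averages of entropies over random subspaces below are therefore finite.

**Lemma S1 (MMSE Representation of Entropy).** *Let $T$ be a real random variable with finite variance and finite $h(T\mid S)$. Let $G$ be standard normal and independent of $(T,S)$. Then*

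$$h(T\mid S)=\frac12\log(2\pi e)+\frac12\int_0^\infty\left\{\mathbb E\operatorname{Var}\big(T\mid S,\ T+G/\sqrt s\big)-\frac1{1+s}\right\}ds.$$

*Proof.* Without $S$, this is the identity of Verdú and Guo (2006). Apply it given $S$ and average. With $v_S=\operatorname{Var}(T\mid S)$, the conditional MMSE is at most $v_S/(1+sv_S)$. The positive part of the integrand thus has integral at most $\log^+v_S$. This has finite mean, so the integral and the average may be exchanged. ∎

The next lemma is the linearized form of the Gaussian Brascamp–Lieb inequality (see Carlen et al., 2004).

**Lemma S2 (Gaussian Variance Drop).** *Let $u$ be standard Gaussian in $E$. Let $\Pi_i$ be orthogonal projections and let $c_i\ge0$ satisfy $\sum_ic_i\Pi_i=I$. If each $\varphi_i$ is a centered, square-integrable function of $\Pi_iu$, then*

$$\mathbb E\Big(\sum_ic_i\varphi_i\Big)^2\le\sum_ic_i\,\mathbb E\varphi_i^2.$$

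*Proof.* Put $\varphi=\sum_ic_i\varphi_i$ and $\mathbb E_i=\mathbb E[\,\cdot\mid\Pi_iu]$. Identify the Hermite polynomials of degree $l$ with symmetric $l$-tensors. On this space $\mathbb E_i$ acts as $\Pi_i^{\otimes l}$. For $l\ge1$,

$$\sum_ic_i\Pi_i^{\otimes l}\preceq\sum_ic_i\,\Pi_i\otimes I^{\otimes(l-1)}=I.$$

Since $\varphi$ is centered, it follows that

$$\sum_ic_i\|\mathbb E_i\varphi\|_2^2\le\|\varphi\|_2^2. \tag{S1}$$

By Cauchy–Schwarz and Eq. (S1),

$$\|\varphi\|_2^2=\sum_ic_i\langle\mathbb E_i\varphi,\varphi_i\rangle\le\|\varphi\|_2\Big(\sum_ic_i\|\varphi_i\|_2^2\Big)^{1/2}.\qquad∎$$

**Lemma S3 (Random Subspaces).** *Let $V$ be a uniformly random $d$-dimensional subspace of $E$, where $1\le d\le m=\dim E$, and let $a\ne0$. Then $V\cap a^\perp$ is a uniformly random $(d-1)$-dimensional subspace of $a^\perp$, independent of $|P_Va|$. The ratio $B=|P_Va|^2/|a|^2$ satisfies*

$$\mathbb EB=d/m,\qquad \mathbb E\log B=\psi(d/2)-\psi(m/2).$$

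*Proof.* The orthogonal maps that fix $a$ preserve the law of $V$ and the value of $|P_Va|$. They act transitively on the $(d-1)$-dimensional subspaces of $a^\perp$. This gives uniformity and independence. If $d<m$, then $B\sim\mathrm{Beta}(\frac d2,\frac{m-d}2)$. If $d=m$, then $B=1$. ∎

We also use two elementary facts. If $(a_i)$ is a tight frame of $E$, then $(P_Va_i)$ is a tight frame of $V$. The hyperplane of $V$ orthogonal to $P_Va_i$ is $V\cap a_i^\perp$.

# B The Interlacing Theorem for EV Spectra

**Theorem S1 (Interlacing).** *Let $Z$ have finite variance and entropy in a Euclidean space $E$ of dimension $m\ge2$. Let $(a_i)$ be a finite tight frame, let $w_i=|a_i|^2/m$, and let $\Pi_i$ project onto $a_i^\perp$. For $1\le k<m$,*

$$\mu_k(Z)\le\sum_iw_i\,\mu_k(\Pi_iZ), \tag{S2}$$

$$\mu_{k+1}(Z)\ge\sum_iw_i\,\mu_k(\Pi_iZ\mid a_i\cdot Z). \tag{S3}$$

*If the frame is an orthonormal basis, Eq. (S2) with $k=1$ is an equality if and only if $Z$ is Gaussian with covariance proportional to the identity.*

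*Proof.* Let $u$ and $G$ be independent standard Gaussian vectors in $E$, independent of everything else. For $s>0$, put

$$Z_s=Z+G/\sqrt s,\qquad \hat u=u/|u|,\qquad c_i=\frac{|a_i|^2}{m-1}.$$

Since $|a_i|^2\Pi_i=|a_i|^2I-a_ia_i^\top$, we have $\sum_ic_i\Pi_i=I$.

**Step 1: Eq. (S2) for $k=1$**

Define

$$\mathcal G=\sigma(u,\,P_{u^\perp}Z,\,Z_s),\qquad F=u\cdot Z-\mathbb E[u\cdot Z\mid\mathcal G],$$

$$M(s)=\mathbb E\operatorname{Var}(\hat u\cdot Z\mid \hat u,\,P_{u^\perp}Z,\,\hat u\cdot Z_s).$$

Beyond the variables conditioned on in $M(s)$, the field $\mathcal G$ contains only $|u|$ and $P_{u^\perp}G$. Given $\hat u$, these are independent of $(Z,\hat u\cdot G)$. Hence $\mathbb EF^2=mM(s)$.

Define $\mathcal G_i$, $F_i$ and $M_i(s)$ in the same way inside $a_i^\perp$, using $(\Pi_iu,\Pi_iZ,\Pi_iG)$. Then $\mathbb EF_i^2=(m-1)M_i(s)$.

The part of $a_i^\perp$ orthogonal to $\Pi_iu$ is $a_i^\perp\cap u^\perp$, so $\mathcal G_i\subset\mathcal G$. Also $\sum_ic_i\,\Pi_iu\cdot\Pi_iZ=u\cdot Z$. Thus $\sum_ic_iF_i$ equals $u\cdot Z$ minus a $\mathcal G$-measurable variable. Conditional expectation minimizes squared error, so

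$$\mathbb EF^2\le\mathbb E\Big(\sum_ic_iF_i\Big)^2. \tag{S4}$$

Now hold $(Z,G)$ fixed. We have $F_i=\Pi_iu\cdot(\Pi_iZ-\mathbb E[\Pi_iZ\mid\mathcal G_i])$, and the second factor depends on $u$ only through the line spanned by $\Pi_iu$. So $F_i$ is an odd function of $\Pi_iu$, and is centered. Applying Lemma S2 and then averaging over $(Z,G)$ gives

$$\mathbb E\Big(\sum_ic_iF_i\Big)^2\le\sum_ic_i\,\mathbb EF_i^2=\sum_i|a_i|^2M_i(s). \tag{S5}$$

Therefore $M(s)\le\sum_iw_iM_i(s)$ for every $s>0$. Since $\sum_iw_i=1$, Lemma S1 gives Eq. (S2) for $k=1$.

**Step 2: Eq. (S2) for General $k$**

Let $V$ be the span of $b_k,\dots,b_m$ in Eq. (6). It is uniformly random, of dimension $d=m-k+1\ge2$. Given $V$, the vector $b_k$ is uniform on its unit sphere, so $\mu_k(Z)=\mathbb E\,\mu_1(P_VZ)$. Apply Step 1 in $V$ with the frame $(P_Va_i)$:

$$\mu_k(Z)\le\sum_i\mathbb E\left[\frac{|P_Va_i|^2}{d}\,\mu_1\big(P_{V\cap a_i^\perp}Z\big)\right].$$

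By Lemma S3, the two factors in each term are independent, and the first has mean $w_i$. The subspace $V\cap a_i^\perp$ is uniform in $a_i^\perp$, of dimension $(m-1)-k+1$. The second factor thus has mean $\mu_k(\Pi_iZ)$.

**Step 3: Eq. (S3) for $k=m-1$**

We allow an additional conditioning variable $S$, with $(Z,S)$ independent of $(u,G)$ and the entropies involved finite. Define

$$\mathcal H=\sigma(u,\,S,\,u\cdot Z_s),\qquad \mathcal H_i=\sigma(u,\,S,\,a_i\cdot Z,\,a_i\cdot G,\,\Pi_iu\cdot Z_s),$$

$$H=\mathbb E[u\cdot G\mid\mathcal H],\qquad H_i=\mathbb E[\Pi_iu\cdot G\mid\mathcal H_i].$$

Since $u\cdot Z_s=\Pi_iu\cdot Z_s+(a_i\cdot u)(a_i\cdot Z_s)/|a_i|^2$, we have $\mathcal H\subset\mathcal H_i$. Hence $H=\mathbb E[\sum_ic_iH_i\mid\mathcal H]$.

The variables $a_i\cdot u$ and $a_i\cdot G$ are independent of $(\Pi_iu,\Pi_iG,Z,S)$, so they can be dropped from the conditioning in $H_i$. For fixed $(Z,S,G)$, the variable $H_i$ is then an odd function of $\Pi_iu$. Jensen's inequality and Lemma S2 give

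$$\mathbb EH^2\le\sum_ic_i\,\mathbb EH_i^2. \tag{S6}$$

Let $\tilde M(s)$ and $\tilde M_i(s)$ be the MMSE functions that represent $\mu_m(Z\mid S)$ and $\mu_{m-1}(\Pi_iZ\mid S,a_i\cdot Z)$ in Lemma S1. Because $Z=Z_s-G/\sqrt s$,

$$s\tilde M(s)=1-\frac{\mathbb EH^2}{m},\qquad s\tilde M_i(s)=1-\frac{\mathbb EH_i^2}{m-1}.$$

Eq. (S6) thus states that $\tilde M(s)\ge\sum_iw_i\tilde M_i(s)$. Integrating gives

$$\mu_m(Z\mid S)\ge\sum_iw_i\,\mu_{m-1}(\Pi_iZ\mid S,\,a_i\cdot Z). \tag{S7}$$

**Step 4: Eq. (S3) for General $k$**

Let $V$ be the span of $b_1,\dots,b_{k+1}$, and put $V_i=V\cap a_i^\perp$. Apply Eq. (S7) to $P_VZ$, with $S=P_{V^\perp}Z$ and the frame $(P_Va_i)$. Averaged over $V$, the left side is $\mu_{k+1}(Z)$.

In the $i$-th term on the right, the conditioning is equivalent to conditioning on $P_{V_i^\perp}Z$. This consists of $a_i\cdot Z$ and the projection of $\Pi_iZ$ onto the complement of $V_i$ in $a_i^\perp$. By Lemma S3, that term has mean $w_i\,\mu_k(\Pi_iZ\mid a_i\cdot Z)$.

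**Step 5: Equality Forces Gaussian Laws on Lines**

If $Z$ is Gaussian with covariance $vI$, both sides of Eq. (S2) equal $\frac12\log(2\pi ev)$.

Conversely, suppose that equality holds for $k=1$ and an orthonormal frame. Then Eqs. (S4) and (S5) are equalities for some $s>0$, which we fix. So $F=\sum_ic_iF_i$ almost surely, and Eq. (S1) is an equality for $\varphi=F$, for almost every $(Z,G)$.

Here $c_i=1/(m-1)$, and $\mathbb E_i$ integrates out the $i$-th coordinate $u_i$ of $u$. A product of Hermite polynomials in exactly $r$ coordinates survives $m-r$ of these operators. Equality in Eq. (S1) leaves only $r=1$. Hence $F=\sum_j\phi_j(u_j)$, with each $\phi_j$ odd. By its definition, $F(tu)=tF(u)$ for $t\ne0$. It follows that $\phi_j(x)/x$ is almost everywhere constant, so **$F$ is linear in $u$**.

Next expand $F$ in Hermite polynomials of $G$. Since $F$ depends on $G$ only through $u\cdot G$, its $l$-th coefficient has the form $t_l(u,Z)\,u^{\otimes l}$. For almost every $Z$, this coefficient agrees almost everywhere with a linear function of $u$.

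For nonparallel $u,u'$ and $l\ge2$, the tensors $u^{\otimes l}$, $u'^{\otimes l}$ and $(u+u')^{\otimes l}$ are linearly independent. Additivity therefore forces $t_l=0$ for $l\ge2$. For $l=1$, it forces $t_1$ not to depend on $u$.

Thus, given $u$ and $P_{u^\perp}Z$, the posterior mean of $T=\hat u\cdot Z$ is an affine function of $y=\hat u\cdot Z_s$. Its slope is a function of $Z$ alone. By Tweedie's formula this posterior mean is $y+(\log q)'(y)/s$, where $q$ is the conditional density of $y$. So $q$ is Gaussian. Dividing characteristic functions shows that $T$ is conditionally Gaussian, with a variance $v(Z)>0$ determined by the slope.

**Step 6: Identification of the Density**

Let $f_Z$ be the density of $Z$. Step 5 shows that, for almost every $u$, the set $\{f_Z>0\}$ and the function $v$ are invariant under translation along $u$, up to null sets. Taking $m$ linearly independent such directions shows that $f_Z>0$ and $v$ is constant, almost everywhere.

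For almost every $u$, the function $\log f_Z(z)+|z|^2/(2v)$ is then affine on almost every line parallel to $u$. Using a basis of such directions and Fubini's theorem, it agrees almost everywhere with a polynomial. The second derivative of this polynomial vanishes in almost every direction, so it is affine. Hence $Z$ is Gaussian with covariance $vI$. ∎

# C Finite-Sample Theory of Predictive EV

## C.1 The Minimax LOO Loss

Let $Y=X\beta+\varepsilon$ in $\mathbb R^N$, where $\varepsilon$ has finite variance and entropy and $X$ is a fixed matrix of full column rank. Let $E$ be the orthogonal complement of its column space. Let $Q_{ii}=|P_Ee_i|^2$, which is one minus the $i$-th leverage. When $Q_{ii}>0$, define

$$L_i(X)=h(P_E\varepsilon)-h(P_{E\cap e_i^\perp}\varepsilon)-\tfrac12\log Q_{ii}. \tag{S8}$$

With no covariates, $L_i=h(\varepsilon_i\mid\varepsilon_{-i})$. The next lemma is essentially due to Liang and Barron (2004).

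**Lemma S4 (Minimax LOO Loss).** *Some predictive density for $Y_i$ given $Y_{-i}$ has expected log-loss $L_i(X)$ at every $\beta$. Under the prior $\beta\sim\mathcal N(0,\tau I)$, the Bayes loss $h(Y_i\mid Y_{-i})$ tends to $L_i(X)$ as $\tau\to\infty$. Hence $L_i(X)$ is the minimax loss.*

*Proof.* Let $\hat\beta_{-i}$ be the OLS estimate without observation $i$. Its residual vector is $P_{E\cap e_i^\perp}\varepsilon$. Its prediction error is

$$Y_i-x_i^\top\hat\beta_{-i}=\frac{\hat a\cdot\varepsilon}{\sqrt{Q_{ii}}},\qquad \hat a=\frac{P_Ee_i}{|P_Ee_i|}. \tag{S9}$$

Predict with the conditional density of this error given the residuals. Since $E$ is the orthogonal sum of $\mathbb R\hat a$ and $E\cap e_i^\perp$, the expected loss is $L_i(X)$.

Under the prior, $h(Y)=h(P_E\varepsilon)+h(P_{E^\perp}Y\mid P_E\varepsilon)$. Bound the last term below by conditioning on $\varepsilon$, and above by the Gaussian maximum-entropy bound. If $v$ is the largest eigenvalue of $\operatorname{Cov}(\varepsilon)$, this gives

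$$0\le h(Y)-h(P_E\varepsilon)-\tfrac12\log\det(2\pi e\tau X^\top X)\le\tfrac12\log\det\big(I+v(\tau X^\top X)^{-1}\big). \tag{S10}$$

Apply the same bounds to $Y_{-i}$ and subtract, using $\det(X_{-i}^\top X_{-i})=Q_{ii}\det(X^\top X)$. ∎

## C.2 The Cost of Adding Covariates

**Theorem S2 (Nested Models).** *Let $\varepsilon\in\mathbb R^N$ have finite variance and entropy. Let $X_0$ be any fixed $N\times p_0$ design of rank $p_0\ge0$. Let $X_1$ append $p_1-p_0$ columns whose rows are independent draws from a nondegenerate centered Gaussian law, independent of $\varepsilon$, where $p_0<p_1<N$. Put $w_i=Q_{ii}(X_0)/(N-p_0)$, and omit the indices with $w_i=0$. Then*

$$2\sum_iw_i\{\mathbb EL_i(X_1)-L_i(X_0)\}\ge\psi\Big(\frac{N-p_0}2\Big)-\psi\Big(\frac{N-p_1}2\Big)>\log\frac{N-p_0}{N-p_1}.$$

*The first inequality is an equality for independent Gaussian errors of equal variance.*

*Proof.* Let $E$ be the residual space of $X_0$. Put $m=N-p_0$, $d=p_1-p_0$ and $Z=P_E\varepsilon$. The vectors $a_i=P_Ee_i$ form a tight frame of $E$ with $|a_i|^2/m=w_i$.

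The residual space of $X_1$ is a uniformly random subspace $V\subset E$ of dimension $m-d$. The chain rule and Lemma S3 give

$$\mathbb E\,h(P_VZ)=h(Z)-\sum_{k\le d}\mu_k(Z),\qquad \mathbb E\,h(P_{V\cap a_i^\perp}Z)=h(\Pi_iZ)-\sum_{k\le d}\mu_k(\Pi_iZ).$$

Also $Q_{ii}(X_1)/Q_{ii}(X_0)=|P_Va_i|^2/|a_i|^2$. Substituting into Eq. (S8) yields

$$\mathbb EL_i(X_1)-L_i(X_0)=\frac12\Big\{\psi\Big(\frac m2\Big)-\psi\Big(\frac{m-d}2\Big)\Big\}+\sum_{k\le d}\{\mu_k(\Pi_iZ)-\mu_k(Z)\}. \tag{S11}$$

By Eq. (S2), the last sum has a nonnegative weighted average. It vanishes when $Z$ is a spherical Gaussian vector. The strict inequality follows from $\psi'(x)>1/x$. ∎

## C.3 The Sharp Inflation Theorem

**Theorem S3 (Gaussian Errors Minimize Predictive Inflation).** *In model (4), let $1\le p\le n$.*

1. *For every error density, $\Lambda_{n,p}\ge A_{n,p}$.*
2. *If the errors have finite variance and entropy, Eqs. (9) and (10) hold, and $\Lambda_{n,p}=A_{n,p}$ if and only if they are Gaussian.*
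3. *For $p<n$, the constant $A_{n,p}$ satisfies Eq. (3).*

*Proof.* Put $N=n+1$.

**Step 1: Errors with Finite Variance and Entropy**

The predictor of Lemma S4 has constant KL risk $\mathbb EL_N(X)-h(\varepsilon_1)$. The worst-case risk of any procedure is at least the Bayes risk under $\mathcal N(0,\tau I)$. Given $X$, that Bayes risk is nonnegative and tends to $L_N(X)-h(\varepsilon_1)$. By Fatou's lemma,

$$\tfrac12\log\Lambda_{n,p}=\mathbb EL_N(X)-h(\varepsilon_1).$$

Eq. (S11) with $p_0=0$ now gives Eq. (9), and Eq. (S2) gives $\Lambda_{n,p}\ge A_{n,p}$. Equality requires $\mu_{n,1}=\mu_{n+1,1}$, which by Theorem S1 forces Gaussian errors. Gaussian errors give equality by Theorem S2.

In Eq. (S9), the variable $\hat a\cdot\varepsilon$ has variance $\sigma^2$. So $L_N(X)\le\frac12\log(2\pi e\sigma^2/Q_{NN})$. Since $-\mathbb E\log Q_{NN}=\log A_{n,p}$ by Lemma S3, the upper bound in Eq. (10) follows.

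**Step 2: Arbitrary Error Densities**

For large $K$, let $f_K$ be $f$ conditioned on the set $\{x:|x|\le K,\ f(x)\le K\}$, and let $1-\delta$ be the probability of this set. Then $f_K$ has finite variance and entropy, and $\delta\to0$ as $K\to\infty$.

Splitting the KL integral over this set and its complement gives, for any density $q$,

$$\mathrm{KL}(f\,\|\,q)\ge(1-\delta)\,\mathrm{KL}(f_K\,\|\,q)-h_2(\delta),$$

where $h_2$ is the binary entropy. With probability $(1-\delta)^n$ all training errors lie in the set, and on that event they are independent with density $f_K$. Since KL divergence is nonnegative, the risks of any procedure under the two error laws satisfy

$$\mathrm{risk}_f(\beta)\ge(1-\delta)^n\{(1-\delta)\,\mathrm{risk}_{f_K}(\beta)-h_2(\delta)\}.$$

Take the supremum over $\beta$, apply Step 1 to $f_K$, and let $K\to\infty$.

**Step 3: The Constant**

Gauss's integral for $\psi$ gives

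$$r(x)\equiv\psi(x+\tfrac12)-\log x=\int_0^\infty e^{-xt}\Big(\frac1t-\frac1{2\sinh(t/2)}\Big)dt.$$

The bracket lies in $(0,t/24)$. Hence $r$ is decreasing and $0<r(x)<1/(24x^2)$. Eq. (3) follows from

$$\log\frac n{n-p}-\log A_{n,p}=r\Big(\frac{n-p}2\Big)-r\Big(\frac n2\Big).\qquad∎$$

## C.4 General Response Families

We absorb the variance of the index $\theta$ into the family.

**Theorem S4 (Single-Index Families).** *Let $Y$ have conditional density $f(y\mid\theta)$ with respect to a fixed measure. For $\theta\sim\mathcal N(0,1)$, assume that $I(\theta;Y)<\infty$, and put $\eta^2=\operatorname{Var}(\mathbb E[\theta\mid Y])$. Let the observations be independent, with $x_i\sim\mathcal N(0,\Sigma)$ and $\theta_i=x_i^\top\beta$, and let $2\le p\le n+1$. Every procedure that does not use $\beta$ or $\Sigma$ satisfies Eq. (13), where the supremum is over nonsingular $\Sigma$ and $\beta^\top\Sigma\beta=1$.*

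*Proof.* Put $N=n+1$ and $d=p-1$.

**Step 1: Reduction to a Linear Model**

Let $z_i\sim\mathcal N(0,I_d)$ be independent of $(\theta_i,Y_i)$. For $\gamma\in\mathbb R^d$, set

$$W_i=z_i^\top\gamma+\theta_i,\qquad x_i=(W_i,z_i),\qquad \beta=(1,-\gamma).$$

These models belong to the stated class. Give $\gamma$ the prior $\mathcal N(0,\tau I)$, and let $\mathcal D$ consist of the training data and $z_N$. The Bayes KL risk is $I(\gamma;Y_N\mid\mathcal D,W_N)$. Since $Y_N$ is independent of $(\gamma,\mathcal D)$, the chain rule gives

$$I(\gamma;Y_N\mid\mathcal D,W_N)=I(\gamma;W_N\mid\mathcal D,Y_N)-I(\gamma;W_N\mid\mathcal D). \tag{S12}$$

Let $\xi=z_N^\top(\sum_{i\le n}z_iz_i^\top)^{-1}z_N$. Then $B=\xi/(1+\xi)$ is the leverage of $z_N$ among all $N$ rows. By Lemma S3, $\mathbb EB=d/N$ and $\mathbb E\log(1+\xi)=\log A_{n,d}$.

**Step 2: The Two Information Terms**

Given $Y_1,\dots,Y_N$, the $W_i$ follow a linear model with Gaussian covariates $z_i$ and independent errors $\theta_i$. These errors almost surely have finite conditional variance and entropy.

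By exchangeability, the first term on the right of Eq. (S12) is the expected average of the $N$ LOO Bayes KL risks in this model. Lemma S4, Fatou's lemma and Theorem S2 with $p_0=0$ show that its lower limit as $\tau\to\infty$ is at least $\frac12\mathbb E\log(1+\xi)$.

For the second term, regress $W_i-\mathbb E[\theta_i\mid Y_i]$ on $z_i$ over the training data. The errors in this regression are centered, with variance $1-\eta^2$. Given $z_1,\dots,z_N$, the fit predicts $W_N$ with mean squared error $1+(1-\eta^2)\xi$. The maximum-entropy bound gives

$$I(\gamma;W_N\mid\mathcal D)=h(W_N\mid\mathcal D)-h(\theta_N)\le\tfrac12\mathbb E\log\{1+(1-\eta^2)\xi\}.$$

**Step 3: Conclusion**

Twice the worst-case risk is therefore at least

$$\mathbb E\log\frac{1+\xi}{1+(1-\eta^2)\xi}=-\mathbb E\log(1-\eta^2B)\ge-\log\Big(1-\frac{\eta^2d}{N}\Big),$$

where the last step is Jensen's inequality. ∎

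## C.5 The Training Residuals

**Theorem S5 (EV Explained by the Residuals).** *In model (4), suppose that the errors have finite variance and entropy and that $1\le p<n$. Then Eq. (14) holds. Its first inequality is an equality for Gaussian errors.*

*Proof.* Let $V\subset\mathbb R^n$ be the column space of the training design, so that $R=P_{V^\perp}\varepsilon$. Put $V_1=V\cap e_1^\perp$. Given $R$, the error $\varepsilon_1$ is a translate of $P_Ve_1\cdot\varepsilon$. For fixed $V$, the chain rule gives

$$h(\varepsilon_1\mid R)=\log|P_Ve_1|+h(P_V\varepsilon\mid P_{V^\perp}\varepsilon)-h(P_{V_1}\varepsilon\mid P_{V_1^\perp}\varepsilon).$$

Average over $V$, using Lemma S3 and the independence of the errors. The last two terms contribute

$$\sum_{k\le p}\mu_{n,k}-\sum_{k\le p-1}\mu_{n-1,k}=h(\varepsilon_1)-\sum_{k=p}^{n-1}(\mu_{n,k+1}-\mu_{n-1,k}).$$

By Eq. (S3) this is at most $h(\varepsilon_1)$, with equality for Gaussian errors. Finally, $2\,\mathbb E\log|P_Ve_1|=\psi(p/2)-\psi(n/2)<\log(p/n)$. ∎

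# D Asymptotic Theory of the Minimax Inflation

For an independent standard normal $G$, put

$$D(t)=h(\varepsilon_1+\sqrt t\,G)-h(\varepsilon_1),\qquad D_\delta(t)=D(t+\delta)-D(\delta).$$

Let $J(t)$ be the Fisher information of $\varepsilon_1+\sqrt t\,G$. For errors with finite variance and entropy, de Bruijn's identity gives $2D(t)=\int_0^tJ(s)\,ds$. The function $J$ is decreasing, so $D$ is concave and $|D_\delta-D|\le D(\delta)$. Moreover, $D(\delta)\to0$ as $\delta\to0$.

We use the following case of Theorem 1 of Barbier et al. (2019), written for mutual information. Suppose that $\beta\sim\mathcal N(0,\tau I)$, that $x_i\sim\mathcal N(0,I/p)$, and that the errors are $\varepsilon_i+\sqrt\delta\,G_i$, with $\delta>0$ and $\mathbb E|\varepsilon_1|^3<\infty$. If $p\to\infty$ and $n/p\to\alpha$, then

$$\frac{I(\beta;Y\mid X)}p\to\inf_{0<t\le\tau}\left\{\alpha D_\delta(t)+\frac12\Big(\log\frac\tau t-1+\frac t\tau\Big)\right\}. \tag{S13}$$

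**Theorem S6 (Persistence of the Gap).** *Suppose that the errors have finite entropy and a finite third moment. Let $p\to\infty$ and $n/p\to\alpha\in(1,\infty)$. Let $\mathcal T$ be the set of minimizers of $2\alpha D(t)-\log t$ over $t>0$. Every limit point of $\Lambda_{n,p}$ lies between $\min_{\mathcal T}e^{2D}$ and $\max_{\mathcal T}e^{2D}$. If the errors are not Gaussian, Eq. (15) holds.*

*Proof.* By a linear change of covariates, we may take $\Sigma=I/p$.

**Step 1: The Posterior Entropy**

Let $V$ be the column space of the $n\times p$ design, and define

$$K_n=\mathbb E\,h(P_V\varepsilon\mid P_{V^\perp}\varepsilon)-\tfrac12\mathbb E\log\det X^\top X.$$

By Eq. (9), $K_n-K_{n+1}=\frac12\log\Lambda_{n,p}$. A procedure may discard an observation, so this difference is nonincreasing in $n$.

Under the prior $\mathcal N(0,\tau I)$, Eq. (S10) and the inverse Wishart mean give

$$0\le K_n-h(\beta\mid Y,X)\le\frac{\sigma^2p^2}{2\tau(n-p-1)}.$$

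Adding $\sqrt\delta\,G_i$ to the errors changes $K_n$ by an amount in $[0,nD(\delta)]$. Indeed, it cannot decrease either $h(P_V\varepsilon\mid P_{V^\perp}\varepsilon)$ or $h(P_{V^\perp}\varepsilon)$, and it raises their sum by $nD(\delta)$.

Apply Eq. (S13), and then let $\tau\to\infty$ and $\delta\to0$. For every $\alpha>1$ this gives

$$\frac{K_n}p\to\frac12\log(2\pi e^2)-\Phi(\alpha),\qquad \Phi(\alpha)=\inf_{t>0}\Big\{\alpha D(t)-\frac12\log t\Big\}.$$

**Step 2: The Increments**

The sequence $K_n$ is convex in $n$. The limit points of $K_n-K_{n+1}$ therefore lie between the one-sided derivatives of $\Phi$ at $\alpha$.

Since $2D(t)=\log t+O(1)$ as $t\to\infty$, the minimizers stay in a compact subset of $(0,\infty)$ when $\alpha$ varies locally. By the envelope theorem, the one-sided derivatives are $\min_{\mathcal T}D$ and $\max_{\mathcal T}D$.

**Step 3: Strictness**

Every $t\in\mathcal T$ satisfies $\alpha tJ(t)=1$. The Fisher information inequality (Blachman, 1965; Stam, 1959) states that $1/J(t)\ge1/J(s)+t-s$ for $0<s<t$. It is strict unless $\varepsilon_1+\sqrt s\,G$, and hence $\varepsilon_1$, is Gaussian. For non-Gaussian errors, therefore,

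$$2D(t)=\int_0^tJ(s)\,ds>\int_0^t\frac{ds}{(\alpha-1)t+s}=\log\frac{\alpha}{\alpha-1}.$$

Since $\mathcal T$ is compact, Eq. (15) follows. ∎
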